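# Polynomial Step Sizes Suffice for the Mean Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient descent on a mean field neural network converges globally, but the known bounds on its discretization error grow with the inverse of a log-Sobolev constant $\alpha$. At low temperature they require an exponentially small step size. We remove this requirement. With step size $\eta$, the duality gap settles below $K\eta$, where $K$ is polynomial in the problem parameters, in $\log\frac1{\alpha\eta}$, and in the number of slow modes of the proximal Gibbs distributions. For two-layer networks with fixed weight decay, $K$ is polynomial in the dimension and the inverse temperature. For networks of finite width, the guaranteed total cost drops from $\alpha^{-2}$ to $\alpha^{-1-o(1)}$. The main step shows that convexity keeps the interaction from amplifying errors, even on exponentially long plateaus far from the optimum.

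## 1 INTRODUCTION

A two-layer network of width $M$ is an average of neurons, $h_\Theta=\frac1M\sum_{i=1}^M h_{\theta_i}$ with $\theta_i\in\mathbb R^d$. For infinite width it becomes $h_q=\mathbb E_q[h_\theta]$. Gradient descent with weight decay $\lambda'$ and Gaussian noise of temperature $\lambda$ then discretizes the *mean field Langevin dynamics*, which minimizes a convex entropy-regularized risk $\mathcal L$. Nitanda, Wu and Suzuki (2022) proved that the iterates with step size $\eta$ satisfy
$$\mathcal L(q^{(k)})-\mathcal L(q_*)\le O\Big(\frac{\eta}{\alpha\lambda}\Big)+e^{-\alpha\lambda\eta k}\big(\mathcal L(q^{(0)})-\mathcal L(q_*)\big).\tag{1}$$
Here $\alpha$ is a log-Sobolev constant of their *proximal Gibbs distributions* $p_q$, and in general $\alpha=e^{-\Theta(1/\lambda)}$.

The constant appears twice. In the second term it reflects the time needed to cross energy barriers. In the first it forces an exponentially small step, although the experiments of that paper use $\eta=\lambda=10^{-2}$. We ask whether slow mixing really requires small steps.

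There are two obstacles. First, the discretization can add order $\eta$ to the objective per unit time, while the dynamics may remove only order $\alpha$. Second, an error in $q$ changes the potential felt by every neuron, and this feedback has a gain much larger than one. We overcome both by comparing the algorithm with the exact dynamics over intervals of fixed *objective decrease*, however long they last.

### 1.1 Contributions

Below, $K$ is polynomial in the problem parameters, in $\log\frac1{\alpha\eta}$, and in the number $m$ of small eigenvalues associated with $p_q$.

- We replace the first term of (1) by $K\eta$. The bound holds for the duality gap, from any sub-Gaussian initialization, and under arbitrary gradient errors of size $\sqrt\eta$ (Theorem 2). The number of iterations scales as $\alpha^{-1}$ instead of $\alpha^{-2}$.
- We show that the squared $L^1$ displacement of the exact dynamics is at most $K$ times its objective decrease, up to a small additive term (Theorem 1).
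- For finite width, we show that $\alpha^{-1-o(1)}$ neuron updates suffice to reach the optimal predictor (Theorem 3).

For two-layer networks with fixed weight decay, $m$ is polynomial in $1/\lambda$ and independent of $d$ (Proposition 1).

### 1.2 Related Literature

**Mean field Langevin dynamics.** The continuous-time rate is due to Nitanda et al. (2022) and Chizat (2022). Chen et al. (2022) and Suzuki et al. (2023) treated finite width. Nitanda (2024) and Nitanda et al. (2025) removed $\alpha$ from the finite-width error. The latter bound is the closest to ours, and it retains the term $\eta/(\alpha\lambda)$. Wang and Chizat (2026) obtain local continuous-time rates by linearizing at the optimum. We must also linearize at states that are only metastable.

**Perturbation of Markov processes.** Standard error bounds for Langevin algorithms use a mixing rate (Vempala and Wibisono, 2019). For finite chains, small relative errors in the transitions affect the stationary law only through the number of states (O'Cinneide, 1993). This motivates Section 3.1. Koehler et al. (2024) use a higher-order spectral gap, as we do, to sample from data-based initializations. Their perturbation error grows as the square root of the horizon.

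**Borrowed ideas.** Lemma 1 uses level-set truncation in the manner of Boccardo and Gallouët (1989). Lemma 3 combines the passivity principle of control theory with an observation of Cugliandolo et al. (1997): entropy production bounds the failure of the fluctuation-dissipation relation. Section 4 uses a description-length argument, as in adaptive data analysis (Dwork et al., 2015).

### 1.3 Notations

We identify measures with their densities. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the total variation ($L^1$) norm, and $I(\mu\|\pi)=\int|\nabla\log\frac\mu\pi|^2d\mu$. For the data distribution $\rho$, the space $\mathcal H=L^2(\rho)$ has norm $\|\cdot\|$, and $h[v](\theta)=\langle v,h_\theta\rangle$ for $v\in\mathcal H$. For paths and vector fields, $\|\cdot\|_\infty$ is the supremum over all arguments.

## 2 PRELIMINARIES

### 2.1 Problem Setup

For $\lambda,\lambda'\in(0,1]$, let $q_*$ minimize
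$$\mathcal L(q)=F(q)+\lambda\mathbb E_q[\log q],\qquad F(q)=\mathbb E_{\rho}[\ell(h_q(X),Y)]+\lambda'\mathbb E_q|\theta|^2.\tag{2}$$

**Assumption 1.** There is $C\ge1$ with the following properties. The neuron $h_\theta(x)$ is smooth in $\theta$, and its value, gradient and Hessian have norm at most $C$. The loss $\ell(\cdot,y)$ is convex, and its first three derivatives are bounded by $C$ on $[-C,C]$.

Put $a=\lambda'/\lambda$ and
$$V_q=\lambda^{-1}\frac{\delta F}{\delta q}(q)=a|\theta|^2+\lambda^{-1}h[\ell'(h_q)],\qquad p_q\propto e^{-V_q}.$$
Every $p_q$ is within a factor $e^{2C^2/\lambda}$ of the Gaussian $\gamma\propto e^{-a|\theta|^2}$.

Let $\alpha\in(0,1]$ satisfy $\mathrm{KL}(\mu\|p_q)\le I(\mu\|p_q)/(2\alpha)$ for all $\mu,q$. The Holley–Stroock lemma always allows $\alpha=2ae^{-4C^2/\lambda}$.

**Assumption 2 (At most $m$ slow modes).** There are $m\ge1$ and $\kappa>0$ such that, for every probability measure $q$, each $(m+1)$-dimensional subspace of $H^1(p_q)$ contains $f\ne0$ with $\int|\nabla f|^2dp_q\ge\kappa\int f^2dp_q$.

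Equivalently, the Langevin generator of $p_q$ has at most $m$ eigenvalues of modulus below $\kappa$. They may be arbitrarily small.

### 2.2 Optimization Dynamics

We rescale time by $\lambda$, so that the mean field Langevin dynamics is
$$dX_t=-\nabla V_{\bar q_t}(X_t)\,dt+\sqrt2\,dW_t,\qquad\bar q_t=\mathrm{Law}(X_t).\tag{3}$$
We use the following results of Nitanda et al. (2022) and Chizat (2022). The optimum satisfies $q_*=p_{q_*}$, and
$$\lambda\mathrm{KL}(q\|q_*)\le\mathcal L(q)-\mathcal L(q_*)\le\lambda\mathrm{KL}(q\|p_q).\tag{4}$$
For empirical risks, the right side of (4) equals the duality gap. Along (3),
$$\frac{d}{dt}\mathcal L(\bar q_t)=-\lambda I(\bar q_t\|p_{\bar q_t}),\qquad\mathcal L(\bar q_t)-\mathcal L(q_*)\le e^{-2\alpha t}\big(\mathcal L(\bar q_0)-\mathcal L(q_*)\big).\tag{5}$$

We study noisy gradient descent with inexact gradients:
$$\theta^{(k+1)}=\theta^{(k)}-\eta\Big(\nabla\frac{\delta F}{\delta q}(q^{(k)})(\theta^{(k)})+e^{(k)}\Big)+\sqrt{2\lambda\eta}\,\xi^{(k)}.\tag{6}$$
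Here $q^{(k)}=\mathrm{Law}(\theta^{(k)})$, and $\xi^{(k)}$ is a fresh standard Gaussian. The error $e^{(k)}$ may depend on the past in any way, subject to $|e^{(k)}|\le\varepsilon$, where $\sqrt\eta\le\varepsilon\le\frac12$. Exact gradients are covered by $\varepsilon=\sqrt\eta$. One step lasts $\tau=\lambda\eta$ units of rescaled time. We assume $\mathbb E\exp(|\theta^{(0)}|^2/R^2)\le2$.

**Convention on constants.** Let
$$\Xi=2+C+R+d+m+\frac1\kappa+\frac1\lambda+\frac1{\lambda'}+\log\frac1{\alpha\eta}.$$
The letter $K$ denotes $\Xi^c$ for an absolute constant $c$, which may change between occurrences. Named thresholds of the form $1/K$ stay fixed once introduced. For example,
$$\|V_q-V_{q'}\|_\infty+\|\nabla V_q-\nabla V_{q'}\|_\infty\le K\|h_q-h_{q'}\|\le K\|q-q'\|_1.\tag{7}$$

### 2.3 Mean Field Neural Networks

**Proposition 1.** Suppose that $\nabla^2\frac{\delta F}{\delta q}(q)\succeq\lambda'I_d-C^2\Pi$ for all $q$, where $\Pi$ is an orthogonal projection of rank $d_0\ge1$. Then Assumption 2 holds with
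$$\kappa=\frac{\lambda'}{5\lambda},\qquad m\le\Big(\frac{6C^3d_0}{\lambda'\sqrt\lambda}\Big)^{d_0}.$$

**Verification of assumptions.** One can always take $d_0=d$.

Now let $h_\theta(x)=\sigma(\langle\theta,x\rangle)$ with $|x|\le1$ and $|\sigma''|\le C$, as for tanh networks. The Hessian is at least $2\lambda'I_d-C^2\Sigma$, where $\Sigma=\mathbb E[XX^\top]$ has trace at most one. Projecting onto the eigenvectors of $C^2\Sigma$ with eigenvalue above $\lambda'$ gives
$$d_0\le\max\{1,\min(\operatorname{rank}\Sigma,\ C^2/\lambda')\}.$$
Thus $m$ is polynomial in $1/\lambda$ for fixed $C$ and $\lambda'$, in every dimension and for all such data.

## 3 CONVERGENCE ANALYSIS

Assumptions 1 and 2 hold from now on. Proofs not given here are in Appendix A.

Fix $\Lambda\ge4C^2/\lambda$ and put $r=\Lambda/(\Lambda-1)$. A probability measure $\mu$ is *warm* if $\mu\le e^{\Lambda/2}\gamma$, which implies $\mu\le e^\Lambda p_q$ for all $q$. All horizons $T$ are at most $e^\Lambda$. The constants in Sections 3.1 and 3.2 are polynomial in $\Xi$ and $\Lambda$. Lemma 4, which does not use these sections, chooses $\Lambda\le K$.

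### 3.1 The Frozen Dynamics

Fix $V=V_q$. Let $\pi=p_q$, $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$. The first lemma shows that gradients decay like $1/s$, whatever the barriers.

**Lemma 1.** Let $t\le e^\Lambda$ and $\nu=u\pi$, where $u$ is in the domain of $L$, $1\le u\le2e^\Lambda$ and $Lu\le u/t$. For bounded $f$ and $0<s\le t$,
$$\|P_sf\|_{L^r(\nu)}+s\|LP_sf\|_{L^r(\nu)}+\max(\sqrt s,s)\,\|\nabla P_sf\|_{L^r(\nu)}\le K\|f\|_{L^r(\nu)}.$$

Let $\mu$ be warm and $\mu_t=\mu P_t$. Consider $dX_t=(-\nabla V(X_t)+\beta_t)dt+\sqrt2\,dW_t$ with $X_0\sim\mu$ and $\beta$ bounded and adapted. Call $b_t(x)=\mathbb E[\beta_t\mid X_t=x]$ its *perturbation field*, and write $\mu^b_t$ for the law of $X_t$. The linear response to a bounded field $b$ is the signed measure $\mathcal D_tb$ defined by
$$\int f\,d(\mathcal D_tb)=\int_0^t\!\!\int b_s\cdot\nabla P_{t-s}f\,d\mu_s\,ds.$$

**Lemma 2.** For $t\le T$ we have $\|\mathcal D_tb\|_1\le K\|b\|_\infty$. There is $a_0=1/K$ such that, for perturbation fields bounded by $a_0$,
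$$\|\mu^b_t-\mu^{b'}_t\|_1\le K\|b-b'\|_\infty,\tag{8}$$
$$\|\mu^b_t-\mu^{b'}_t-\mathcal D_t(b-b')\|_1\le K(\|b\|_\infty+\|b'\|_\infty)\|b-b'\|_\infty.\tag{9}$$

We also need some elementary inequalities. For any probability densities $q,q',\pi$,
$$\mathrm{KL}(q\|\pi)-\mathrm{KL}(q'\|\pi)\le\big(2+\|\log_+(q/\pi)\|_{L^2(q)}\big)\|q-q'\|_1^{1/2}.\tag{10}$$
For any probability measure $\mu=\phi\pi$, the quantity $H_t^2=2\langle\sqrt\phi,(1-P_t)\sqrt\phi\rangle_\pi$ is nondecreasing in $t$, and
$$\|\mu P_t-\mu\|_1\le2H_t\le\sqrt{2tI(\mu\|\pi)},\qquad H_{2t}^2\le2\big(\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P_t\|\pi)\big).\tag{11}$$

### 3.2 Convexity and Feedback

Subtracting $h[w_t]$ from the potential changes the prediction, to first order, by
$$(\mathcal Rw)_t=\int h_\theta\,d\big(\mathcal D_t\nabla h[w]\big).$$
The operator $\mathcal R$ is not small, so (8) alone cannot control the nonlinear dynamics. However, if the frozen dynamics barely moves $\mu$, then $\mathcal R$ is close to convolution with a completely monotone kernel. Positive semidefinite feedback through such a kernel is stable.

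**Lemma 3.** Let $A$ be a positive semidefinite operator on $\mathcal H$ with $\|A\|\le C/\lambda$. There is $\delta_0=1/K$ such that, if $\sup_{t\le T}\|\mu_t-\mu\|_1\le\delta_0$, then every continuous $x:[0,T]\to\mathcal H$ satisfies
$$\|x\|_\infty\le K\|x+\mathcal RAx\|_\infty.$$

**Definition 1.** Let $(q_t)_{t\le T}$ be a curve of probability measures with $t\mapsto h_{q_t}$ continuous. It is a *$\delta$-solution anchored at* a warm law $\mu$ if there is a process
$$dX_t=(-\nabla V_{q_t}(X_t)+\beta_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu,$$
with $\beta$ adapted, $|\beta_t|\le\delta$ and $\|\mathrm{Law}(X_t)-q_t\|_1\le\delta$.

If we freeze at $V=V_\mu$, the constant curve $\mu$ is a $\delta$-solution with $\delta=\sup_{t\le T}\|\mu P_t-\mu\|_1$.

**Proposition 2.** There is $\delta_1=1/K$ with the following property. Freeze at $V_\mu$ and suppose $\sup_{t\le T}\|\mu P_t-\mu\|_1\le\delta_1$. Then any two $\delta$-solutions anchored at $\mu$, with $\delta\le\delta_1$, satisfy $\sup_{t\le T}\|q_t-q'_t\|_1\le K\delta$.

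*Proof.* Let $x_t=h_{q_t}-h_{q'_t}$. Let $A$ be multiplication by $\lambda^{-1}\ell''(h_\mu)$. It is positive semidefinite because the loss is convex.

First work on an initial interval where both predictions stay within $\varrho=1/K$ of $h_\mu$. By (7), the perturbation fields $b,b'$ of the two processes are bounded by $K(\varrho+\delta)\le a_0$. Taylor expansion of $\ell'$ and Cauchy–Schwarz give
$$\|b-b'+\nabla h[Ax]\|_\infty\le K(\varrho\|x\|_\infty+\delta).$$
Lemma 2 then gives $\|x+\mathcal RAx\|_\infty\le K(\varrho\|x\|_\infty+\delta)$. Fix $\varrho$ small enough that Lemma 3 absorbs the first term. We obtain $\|x\|_\infty\le K\delta$, and (8) gives the claim on this interval.

Apply this estimate to $q$ and the constant curve $\mu$, which are both $\delta_1$-solutions. It gives $\|h_{q_t}-h_\mu\|\le K\delta_1$, which is less than $\varrho$ for small $\delta_1$. By continuity, the distance $\varrho$ is never reached. The same holds for $q'$, so the interval is all of $[0,T]$. ∎

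### 3.3 Displacement in Continuous Time

Fix $k\ge1$ and let $\Delta_k=\mathcal L(q^{(k)})-\mathcal L(q_*)$. Let $\bar q_t$ solve (3) from $q^{(k)}$. Let $q_t$ be the law of the Brownian interpolation of (6), with the drift held constant during each step, so that $q_{j\tau}=q^{(k+j)}$.

**Lemma 4.** The following hold uniformly in $k\ge1$.

1. We have $q^{(k)}\le e^K$, $\mathbb E\exp(|\theta^{(k)}|^2/K)\le2$, $\Delta_k\le K$ and $I(q^{(k)}\|p_{q^{(k)}})\le K/\eta$. Hence some positive multiple $T_*\le K/\alpha$ of $\tau$ satisfies $e^{-2\alpha T_*}\sup_{k\ge1}\Delta_k\le\lambda\eta^2$.
2. There is $\Lambda\le K$ with $e^\Lambda\ge3T_*+1/\eta$ such that each curve $(\bar q_{s+t})_t$, $s\ge0$, is an $\eta$-solution with a warm anchor.
3. The curve $(q_t)_{t\le3T_*}$ is a $K\varepsilon$-solution with the same anchor as $(\bar q_t)$. Its process has law within $3\eta$ of $q_t$.

**Theorem 1.** Let $\eta\le1/K$ and $0\le s\le t\le2T_*$. The set $\{\bar q_v:s+\eta^2\le v\le t\}$ has $L^1$ diameter at most
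$$K\sqrt{\mathcal L(\bar q_s)-\mathcal L(\bar q_t)+\eta}.$$
For $s=0$, the same bound holds for $\{\bar q_v:0\le v\le t\}$.

This extends the quadratic growth in (4) from the optimum to intermediate points of the trajectory.

*Proof.* Measure time from $s$. Put $I_v=I(\bar q_v\|p_{\bar q_v})$ and $D=\int_0^tI_v\,dv$. By (5), $\lambda D$ is the objective decrease.

Let $t_j=2^{-j}t$ and $s_{-1}=t$. For $j=0,1,\dots$, choose $s_j\in[t_{j+1},t_j]$ with $I_{s_j}\le D/t_{j+1}$, and stop once $t_j\le\eta^2$. This gives at most $K$ intervals $[s_j,s_{j-1}]$ covering $[\eta^2,t]$. Each has length at most $4t_{j+1}$.

By (11), the dynamics frozen at $\bar q_{s_j}$ moves $\bar q_{s_j}$ by at most $\sqrt{8D}$ during its interval. Let $\mu$ be the anchor at time $s_j$. By (7) and (8), the dynamics frozen at $\mu$ moves $\mu$ by at most $\delta=\sqrt{8D}+K\eta$.

If $\delta\le\delta_1$, Proposition 2 compares $\bar q$ with the constant curve and gives $\|\bar q_v-\mu\|_1\le K\delta$ on the interval. If $\delta>\delta_1$, this bound is trivial. Summing over the intervals proves the first claim.

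For $s=0$, the remaining initial interval has length at most $\eta^2$, and $I_0\le K/\eta$. The same argument therefore covers it. ∎

### 3.4 Convergence Rate in Discrete Time

**Theorem 2.** There is $K=\Xi^{O(1)}$ such that, if $\sqrt\eta\le\varepsilon\le1/K$, the iterates (6) have the following properties.

1. For every $k\ge K/(\alpha\eta)$,
$$\mathcal L(q^{(k)})-\mathcal L(q_*)\le\lambda\mathrm{KL}(q^{(k)}\|p_{q^{(k)}})\le K\varepsilon^2.$$
2. The nonnegative integers split into at most $K/\varepsilon^2$ intervals, on each of which the laws $q^{(k)}$ have $L^1$ diameter at most $K\varepsilon$.

With exact gradients the first bound is $K\eta$. Accuracy $\epsilon$ is therefore reached with step size $\epsilon/K$ in $K/(\alpha\epsilon)$ iterations.

*Proof.* **Tracking.** We claim that there is $D_0=1/K$ such that, whenever $T\le2T_*$ and $\mathcal L(\bar q_0)-\mathcal L(\bar q_T)\le D_0$,
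$$\sup_{t\le T+\tau}\|q_t-\bar q_t\|_1\le K\varepsilon.\tag{12}$$
Let $\mu$ be the common anchor, and freeze at $V_\mu$. Theorem 1 gives $\|\bar q_t-\mu\|_1\le K\sqrt{D_0+\eta}$ on $[0,T]$. By (7) and (8), the same bound holds for $\|\mu P_t-\bar q_t\|_1$. For small $D_0$, Proposition 2 thus applies and proves (12) up to time $T$.

On $[T,T+\tau]$, both processes have drift within $K$ of $-2a\theta$. By Girsanov's theorem and Pinsker's inequality, each law stays within $K\sqrt\eta$ of the Ornstein–Uhlenbeck evolution of its value at $T$. That evolution contracts $L^1$, so (12) follows.

Up to a constant, $\mathcal L$ is the sum of $\lambda\mathrm{KL}(\cdot\|\gamma)$ and an $L^1$-Lipschitz risk. Hence (10), (12) and Lemma 4 give
$$\mathcal L(q^{(k+j)})\le\mathcal L(\bar q_{j\tau})+K\sqrt\varepsilon\qquad(j\tau\le T+\tau).\tag{13}$$

**Descent.** Start from $k=1$. If $\Delta_k>D_0$, then by (5) the exact dynamics has lost exactly $D_0/2$ at some time $T\le T_*$. By (13), an epoch of $\lceil T/\tau\rceil$ steps reduces the gap by at least $D_0/4$, provided $\varepsilon\le1/K$. Restart the comparison from the new iterate. After at most $K$ epochs, $\Delta_k\le D_0$.

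From such an iterate, (12) and (13) hold with $T=2T_*$. For $t\in[T_*,2T_*]$, (4) and (5) then give
$$\|q_t-q_*\|_1\le K\varepsilon,\tag{14}$$
and the gap at the corresponding iterates is again at most $D_0$. Restarting every $T_*/\tau$ steps extends (14) to all later times. This final stretch begins within $K/(\alpha\eta)$ iterations. Appendix A.6 converts (14) into the first assertion.

**Counting intervals.** At most $K$ epochs precede the final stretch. Cut each into at most $K/\varepsilon^2$ pieces on which the exact dynamics loses at most $\varepsilon^2$. The first $\eta^2<\tau$ time units of a piece contain at most one iterate, which we make a separate interval. Theorem 1 and (12) bound the diameter of the rest by $K\varepsilon$. The index $0$ and the final stretch give two more intervals. ∎

## 4 FINITE WIDTH

We now run (6) for $M$ neurons with independent noises and $e^{(k)}=0$, replacing $q^{(k)}$ by the empirical measure $\hat q_k$. This is ordinary noisy gradient descent on the finite network. Each initial neuron satisfies the moment condition of Section 2.2. In this section, $\log M$ is added to $\Xi$.

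**Theorem 3.** There is $K=\Xi^{O(1)}$ such that the following holds for every integer $n\ge1$. Suppose that
$$\eta\le K^{-n},\qquad M\ge K\alpha^{-1/n}\eta^{-4}.$$
Then for each $k\ge K/(\alpha\eta)$, with probability at least $1-\eta$,
$$\|h_{\Theta^{(k)}}-h_{q_*}\|^2\le K^n\eta.$$

For fixed $n$, the step size is inverse polynomial. Squared error $\epsilon$ costs $Mk=\alpha^{-1-1/n}K^{O(n)}\epsilon^{-5}$ neuron updates. Optimizing $n$ gives
$$Mk\le\alpha^{-1}\exp\Big(O\big(\sqrt{\log(1/\alpha)\log K}\big)\Big)K^{O(1)}\epsilon^{-5}.$$
This is $\alpha^{-1-o(1)}$ when $\log(1/\alpha)\asymp1/\lambda$ and the other parameters are polynomial in $1/\lambda$. The bound of Nitanda et al. (2025) gives $\alpha^{-2-o(1)}$ in this regime.

The potential depends on $q$ only through the prediction $z=h_q$. Write $G_z$ for the corresponding one-step kernel of a neuron. For a sequence $y=(y_j,\dots,y_{k-1})$ of predictions, write $G_y=G_{y_j}\cdots G_{y_{k-1}}$.

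**Lemma 5.** There is $a_1=1/K$ with the following property. Let $y$ have length at most $K/(\alpha\eta)$, and let it split into $N_0$ intervals of diameter at most $a_1$. Start one neuron at $x$ with $|x|\le K$. Move it by kernels $G_{z_l}$, where $z_l$ is adapted and $\|z_l-y_l\|\le\beta$ for some $\beta\in[\sqrt\eta,a_1]$. Then its final law is within $KN_0\beta$ of $\delta_xG_y$ in $L^1$.

*Proof of Theorem 3.* Let $k_*\le K/(\alpha\eta)$ be the time in Theorem 2 for initial laws supported in a ball of radius $K$. By the moment bound in Appendix A.5, the radius can be chosen so that no neuron leaves the ball during $k_*$ steps, with probability at least $1-\eta/2$. That bound is uniform in time, so it suffices to treat $k=k_*$.

**Comparison laws.** Put $z_l=h_{\hat q_l}$ and
$$\tilde q_{j,k}=\hat q_jG_{z_j}\cdots G_{z_{k-1}},\qquad\zeta_{j,k}=\|z_k-h_{\tilde q_{j,k}}\|.$$
For a fixed realization of the network, $(\tilde q_{j,l})_l$ is a sequence of laws generated by (6), with gradient errors at most $K\zeta_{j,l}$. We may continue it with exact gradients after any index. The second part of Theorem 2 therefore gives:

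> $(*)$ If $\zeta_{j,l}\le\beta$ for $j\le l<k$, where $\sqrt\eta\le\beta\le1/K$, then $[j,k)$ splits into at most $K/\beta^2$ intervals on which $(z_l)$ has diameter at most $K\beta$.

**Templates.** Every law considered here has mass at most $\eta$ outside a ball of radius $K$. Sample $\lceil1/\eta\rceil$ neurons from it and round them to a grid (Maurey's argument). This shows that its prediction lies within $K\sqrt\eta$ of a fixed net of $e^{K/\eta}$ predictions.

Let $B=\lfloor k_*^{1/n}\rfloor+1$. A *template* is a sequence of net points, indexed by some $[j,k)\subset[0,k_*)$, with two properties:

- it changes value at most $KB/\eta$ times;
- it splits into at most $K$ intervals of diameter at most $a_1$.

There are at most $\exp(KB/\eta^2)$ templates.

**Concentration along a template.** Fix a template $y$, a tolerance $\beta\in[\sqrt\eta,a_1]$, a function $f=h[v]$ with $\|v\|=1$, and $s>0$. Define
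$$U_k=e^{sf},\qquad U_l(x)=\sup\{G_zU_{l+1}(x):z\text{ a prediction},\ \|z-y_l\|\le\beta\}.$$
Given the past, the neurons move independently. Hence $\prod_iU_l(\theta^{(l)}_i)$, set to zero after the tolerance is first violated, is a supermartingale.

By dynamic programming, $U_j(x)$ is the supremum of $\mathbb Ee^{sf}$ over the controlled neurons of Lemma 5. That lemma and Hoeffding's lemma give
$$\log U_j(x)\le s\big(G_yf(x)+K\beta\big)+s^2C^2/2.$$
Thus, starting in the ball, the probability that the network follows $y$ within $\beta$ and yet $\int f\,d(\hat q_k-\hat q_jG_y)>K\beta+\sqrt\eta$ is at most $e^{-M\eta/(2C^2)}$.

Take a union bound over templates, over normalized differences $v$ of net points, and over $n$ tolerances. Our hypotheses give $n\le K$ and $M\ge KB\eta^{-3}$, so the total failure probability is at most $\eta/2$. Lemma 5 also bounds $\|\tilde q_{j,k}-\hat q_jG_y\|_1$ by $K\beta$. On the good event we conclude that
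$$\max_{j\le l<k}\|z_l-y_l\|\le\beta\quad\Longrightarrow\quad\zeta_{j,k}\le K\beta.\tag{15}$$

**Induction over time scales.** Let $\varepsilon_i=K_*^i\sqrt\eta$, with $K_*$ chosen below. We show for $i\le n$ that $\zeta_{j,k}\le\varepsilon_i$ whenever $k-j<B^i$. This is trivial for $i=0$.

Assume it for $i$. Fix $j$, and suppose that $k<j+B^{i+1}$ is the first index with $\zeta_{j,k}>\varepsilon_{i+1}$. Cut $[j,k)$ into at most $B$ blocks of at most $B^i$ indices, and apply $(*)$ to each with $\beta=\varepsilon_i$. This gives a sequence $y$ of net points within $K\varepsilon_i$ of $(z_l)$ that changes at most $KB/\eta$ times.

By minimality of $k$, we may also apply $(*)$ to all of $[j,k)$, with a fixed small $\beta=1/K\ge\varepsilon_n$. This gives the second property, so $y$ is a template. Now (15) yields $\zeta_{j,k}\le K\varepsilon_i$, with $K$ independent of $K_*$. Choosing $K_*$ to be this constant gives a contradiction.

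Since $B^n>k_*$, we have $\zeta_{0,l}\le\varepsilon_n$ for all $l\le k_*$. Apply Theorem 2 to $(\tilde q_{0,l})_l$. With (4) and Pinsker's inequality, it gives $\|z_{k_*}-h_{q_*}\|\le K\varepsilon_n$. ∎

## CONCLUSION

The step size that noisy gradient descent needs is controlled by the number of slow modes of the proximal Gibbs distributions. Their relaxation times enter it only through a logarithm, although they still set the running time.

We have not optimized the degree of $K$. Proposition 1 gives no exponential gain when $\lambda'$ is of order $\lambda$ and the data have rank at least $1/\lambda$. Theorem 3 allows an inverse polynomial step with width $\alpha^{-1/n}$ times a polynomial. Whether the width can be polynomial at the same time remains open.

## A OMITTED PROOFS

### A.1 Preliminaries

**Analyticity.** A symmetric sub-Markov semigroup $(T_s)$ extends, on $L^\Lambda$ and on $L^r$, to a holomorphic contraction semigroup in the sector $|\arg s|<\pi/\Lambda$ (Stein, 1970, Chapter III). Cauchy's formula gives $\|s\,\partial_sT_s\|\le\Lambda$ on both spaces.

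**Proof of (10).** Let $\Psi(y)=y\log y$. If $y>y'$, convexity gives $\Psi(y)-\Psi(y')\le(y-y')(1+\log_+y)$. If $y<y'$, it gives $\Psi(y)-\Psi(y')\le-\Psi(y'-y)\le\sqrt{y'-y}$. Take $y=q/\pi$ and $y'=q'/\pi$, integrate against $\pi$, and use Cauchy–Schwarz.

**Proof of (11).** For the stationary process, $H_t^2=\mathbb E(\sqrt\phi(X_t)-\sqrt\phi(X_0))^2$. Hence
$$\|\mu P_t-\mu\|_1\le\mathbb E|\phi(X_t)-\phi(X_0)|\le2H_t.$$
The next bound follows from $1-P_t\preceq-tL$. For the last, follow Miclo (1997): apply $\mathrm{Ent}(\phi)\ge\mathrm{Var}(\sqrt\phi)$ under $P_t(x,\cdot)$ and integrate against $\pi$.

### A.2 Proof of Proposition 1

Let $y=\Pi\theta$, $c_0=ad_0+C^4/(2\lambda^2)$ and $R_0=2\sqrt{c_0}/a$. Cover $\{|y|\le R_0\}$ by cubes of side $\sqrt{\lambda/d_0}/C$ in the range of $\Pi$. The stated bound on $m$ bounds their number.

On the slab over a cube with center $c$, the function $V_q+\frac{C^2}{2\lambda}|y-c|^2$ is $a$-strongly convex, and the added term lies in $[0,\frac18]$. By the Brascamp–Lieb inequality and bounded perturbation, $p_q$ restricted to the slab has spectral gap at least $a/2$.

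Any $(m+1)$-dimensional space contains $f\neq0$ with mean zero on every slab. Writing $\mathcal E=\int|\nabla f|^2dp_q$, we get $\int_{|y|\le R_0}f^2dp_q\le2\mathcal E/a$.

Expanding $\int|\nabla f-afy|^2dp_q\ge0$ and integrating by parts gives
$$\mathcal E\ge\int f^2\big(a\,y\cdot\nabla V_q-ad_0-a^2|y|^2\big)dp_q\ge\int f^2\Big(\frac{a^2|y|^2}2-c_0\Big)dp_q.$$
Therefore $\int_{|y|>R_0}f^2dp_q\le\mathcal E/(2c_0)+\frac12\int f^2dp_q$. Since $c_0\ge a$, adding the two bounds yields $\int f^2dp_q\le5\mathcal E/a$. ∎

### A.3 The Frozen Dynamics

**Proof of Lemma 1.** In this proof, $\|\cdot\|$ is the norm of $L^r(\nu)$.

*Time derivative.* Since $P_su\le e^{s/t}u$, the semigroup $f\mapsto e^{-s/t}u^{-1}P_s(uf)$ is sub-Markov. It is symmetric for $u^2\pi$. The norms $\|f/u\|_{L^r(u^2\pi)}$ and $\|f\|$ agree up to an absolute constant, because $1\le u^{r-1}\le2e^2$. Analyticity gives $\|P_sf\|+s\|LP_sf\|\le K\|f\|$.

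Put $\psi=P_sf$ and $S=\|L\psi\|+\|\psi\|/t$. Then $S\le K\|f\|/s$.

*Energy near a level.* For $c\in\mathbb R$, define $\Phi$ by $\Phi''(y)=r(r-1)|y-c|^{r-2}$ and $\Phi(0)=\Phi'(0)=0$. Then $0\le\Phi(y)\le2|y|^r$ and $|\Phi'(y)|\le4|y|^{r-1}$. Integration by parts and Hölder's inequality give
$$\int\Phi''(\psi)|\nabla\psi|^2d\nu=\int\Phi(\psi)Lu\,d\pi-\int\Phi'(\psi)L\psi\,d\nu\le4\|\psi\|^{r-1}S.\tag{16}$$
To justify this, first truncate $\Phi''$ and then use monotone convergence.

With $c=0$, Hölder's inequality gives $\|\nabla\psi\|^2\le K\|\psi\|S\le K\|f\|^2/s$. It remains to prove $\|\nabla\psi\|\le KS$. Since $\|\psi\|\le tS$ and $t^{r-1}\le e^2$, the right side of (16) is at most $KS^r$.

*Use of Assumption 2.* The measure $E\mapsto\int_{\psi\in E}|\nabla\psi|^rd\nu$ on $\mathbb R$ has no atoms, because $\nabla\psi$ vanishes almost everywhere on each level set. Suppose it charges $(0,\|\psi\|_\infty)$, and cut this range into $m+1$ open intervals $U$ of equal mass. Put $g_U=\operatorname{dist}(\psi,\mathbb R\setminus U)^{r/2}$. By (16) at the endpoints of $U$, and because $g_U^2\le|\psi|^r$,
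$$\int|\nabla g_U|^2d\nu+\frac1t\int g_U^2\,d\nu\le KS^r.$$
Test $Lu\le u/t$ against $g_U^2\log(2e^\Lambda/u)\ge0$. With $Y=\int g_U^2|\nabla u|^2u^{-1}d\pi$, this gives
$$Y\le2(\Lambda+1)\Big(Y\int|\nabla g_U|^2d\nu\Big)^{1/2}+\frac{\Lambda+1}t\int g_U^2\,d\nu.$$
Hence $Y\le KS^r$, and so $\int|\nabla(g_U\sqrt u)|^2d\pi\le KS^r$.

The $m+1$ functions $g_U\sqrt u$ are nonzero and live on disjoint sets. By Assumption 2, one of them satisfies $\kappa\int g_U^2d\nu\le KS^r$. On $\{\psi\in U\}$, Young's inequality gives $|\nabla\psi|^r\le4|\nabla g_U|^2+g_U^2$. This interval therefore has mass at most $KS^r$, and all the intervals have the same mass. Summing, and repeating the argument for $-\psi$, proves $\|\nabla\psi\|\le KS$. ∎

**Proof of Lemma 2.** Let $\phi=\mu/\pi$, $u_t=1+(1-tL)^{-1}\phi$ and $\nu_t=u_t\pi$. Then $u_t$ satisfies the hypotheses of Lemma 1, and $\nu_t$ has mass $2$. The function $t(1-tL)^{-1}\phi=\int_0^\infty e^{-s/t}P_s\phi\,ds$ increases with $t$. Thus $u_s\le\min(t/s,2e^\Lambda)\,u_t$ for $s\le t$.

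For a signed measure $\sigma$, let $\|\sigma\|_{(t)}=\|\sigma/\nu_t\|_{L^\Lambda(\nu_t)}$. This norm is dual to $L^r(\nu_t)$, and $\|\sigma\|_1\le2\|\sigma\|_{(t)}$. For a path, let $\|\sigma\|_*=\sup_{0<t\le T}\|\sigma_t\|_{(t)}$. Lemma 1 and the identity
$$\int f\,d\mu_t=\int\big((1-tL)P_tf\big)(u_t-1)\,d\pi$$
give $\|\mu_\cdot\|_*\le K$.

Define $\mathcal K_b\sigma$ as $\mathcal Db$ was defined, with $\sigma_s$ in place of $\mu_s$. By Lemma 1,
$$\|(\mathcal K_b\sigma)_t\|_{(t)}\le K\|b\|_\infty\|\sigma\|_*\int_0^t\frac{\min(t/s,2e^\Lambda)}{\max(\sqrt{t-s},\,t-s)}\,ds\le K\|b\|_\infty\|\sigma\|_*.$$
The integral is $O(\Lambda)$, as one sees by splitting it at $t/2$. This proves the bound on $\mathcal Db=\mathcal K_b\mu_\cdot$.

Itô's formula for $P_{t-s}f(X_s)$ gives $\mu^b=\mu_\cdot+\mathcal K_b\mu^b$. The norm $\|\mu^b\|_*$ is finite by Girsanov's theorem and Hölder's inequality, since $\mu_t\le e^\Lambda\pi$. For small $a_0$ we obtain $\|\mu^b\|_*\le K$ and $\|\mu^b-\mu_\cdot\|_*\le K\|b\|_\infty$. Finally,
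$$\mu^b-\mu^{b'}=\mathcal D(b-b')+\mathcal K_{b-b'}(\mu^{b'}-\mu_\cdot)+\mathcal K_b(\mu^b-\mu^{b'}).$$
Absorbing the last term gives
$$\|\mu^b-\mu^{b'}\|_*\le K\|b-b'\|_\infty.\tag{17}$$
This proves (8). Substituting it back proves (9). ∎

### A.4 Proof of Lemma 3

Suppose $\sup_{t\le T}\|\mu_t-\mu\|_1\le\delta\le\frac13$. The constants $K$ below do not depend on $\delta$. Let $\phi=\mu/\pi$. By (10),
$$\int_0^TI(\mu_s\|\pi)\,ds=\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu_T\|\pi)\le K\sqrt\delta.\tag{18}$$

**From response to correlation.** For $\|v\|,\|w\|\le1$, put $f=h[v]$, $g=h[w]$ and $c_{v,w}(s)=\int g\,P_sf\,d\mu$. Gaussian moments give $\|Lf\|_{L^\Lambda(\pi)}\le K$. By analyticity,
$$\|LP_sf\|_{L^\Lambda(\pi)}\le\frac K{1+s},\qquad\|L^2P_sf\|_{L^\Lambda(\pi)}\le\frac K{s^2}.$$
Since $\|\phi\|_{L^r(\pi)}\le e$, the same bounds hold for $|c'_{v,w}|$ and $|c''_{v,w}|$.

For a path with $\|w\|_\infty\le1$ and $g_s=h[w_s]$, integration by parts gives
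$$\int\nabla g_s\cdot\nabla P_{t-s}f\,d\mu_s=-\int g_s\,LP_{t-s}f\,d\mu_s-\int g_s\nabla P_{t-s}f\cdot\nabla\log\frac{\mu_s}\pi\,d\mu_s.$$
Itô's isometry gives $2\int_0^t\!\int|\nabla P_{t-s}f|^2d\mu_s\,ds\le C^2$. By (18) and Cauchy–Schwarz, the last term integrates in $s$ to $O(K\delta^{1/4})$.

Also $\|P_s\phi-\phi\|_{L^r(\pi)}\le e\sqrt\delta$. Replacing $\mu_s$ by $\mu$ in the first term therefore costs $O(K\sqrt\delta)$ in total. Thus
$$\langle v,(\mathcal Rw)_t\rangle=-\int_0^tc'_{v,w_s}(t-s)\,ds+O(K\delta^{1/4}).\tag{19}$$
If $T<\delta$, this shows $\|\mathcal R\|\le K\delta^{1/4}$, and the lemma follows. Assume $T\ge\delta$.

**A positive kernel.** Define $J:\mathcal H\to L^2(\pi)$ by $Jv=\sqrt\phi\,h[v]$. By (11) and (18), for $s\le2T$,
$$|c_{v,w}(s)-\langle Jw,P_sJv\rangle_\pi|\le C^2H_{2T}\le K\delta^{1/4}.$$
Let $E$ be the spectral projection of $-L$ onto $(1/\delta,\infty)$. The last estimate and $|c'_{v,v}|\le K$ give
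$$\|EJv\|_\pi^2\le2\langle Jv,(1-P_\delta)Jv\rangle_\pi\le K\delta^{1/4}.$$
Let $N=\min(-L,1/\delta)$ and $\chi(s)=c_{v,w}(s)-\langle Jw,e^{-sN}Jv\rangle_\pi$. On $(0,2T]$ we now have
$$|\chi|\le K\delta^{1/4},\qquad|\chi'|\le K/\delta,\qquad|\chi''|\le K/s^2.$$
A difference quotient over $[s,s+\delta^{1/8}s]$ gives $|\chi'(s)|\le K\delta^{1/8}/s$ for $s\le T$. Use this bound for $s\ge\delta^2$, and the bound $K/\delta$ for smaller $s$. Then (19) yields
$$\|\mathcal R-\tilde{\mathcal R}\|\le K\delta^{1/9},\qquad(\tilde{\mathcal R}w)_t=\int_0^tJ^*Ne^{-(t-s)N}Jw_s\,ds.$$

**Stability.** Let $\xi=x+\tilde{\mathcal R}Ax$ and $y_t=\int_0^tNe^{-(t-s)N}JAx_s\,ds$, so that $x=\xi-J^*y$. Since $A\succeq0$, the operator $Q=(1+JAJ^*)^{1/2}$ satisfies $Q\succeq1$. Differentiating gives
$$\frac d{dt}(Qy)=-QNQ\,\big(Qy-Q^{-1}JA\xi\big),\qquad y_0=0.$$
The operator $QNQ$ is positive semidefinite with norm at most $K/\delta$. Hence
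$$\int_0^T\big\|QNQ\,e^{-sQNQ}\big\|\,ds\le\int_0^T\min\Big(\frac K\delta,\frac1s\Big)ds\le K\log\frac1\delta.$$
Consequently,
$$\|x\|_\infty\le K\log\frac1\delta\,\Big(\|x+\mathcal RAx\|_\infty+\delta^{1/9}\|x\|_\infty\Big).$$
A sufficiently small $\delta=\delta_0=1/K$ absorbs the last term. ∎

### A.5 A Priori Estimates

**Proof of Lemma 4.** Every process in this paper has drift $-2a\theta$ plus an adapted term bounded by $K$, evaluated at the last iterate in the discrete case. Solving the linear part bounds $|\theta|$ by $|\theta^{(0)}|+K+|Z|$, where $Z$ is a centered Gaussian with covariance at most $KI_d$. This gives the moment bound uniformly in time. It also applies to $\bar q_t$ and to each neuron of a finite network.

For $k\ge1$, the law $q^{(k)}$ is a mixture of Gaussians with covariance $2\tau I_d$. Its density is at most $(4\pi\tau)^{-d/2}\le e^K$, and $\int|\nabla\log q^{(k)}|^2dq^{(k)}\le d/(2\tau)$. The first assertion follows.

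For the second, compare (3) with the Ornstein–Uhlenbeck process over the last $\min(s,1)$ time units. The latter ends with density at most $e^K$. Girsanov's theorem and Cauchy–Schwarz give $\bar q_s(E)\le e^K\operatorname{vol}(E)^{1/2}$ for every Borel set $E$.

Since $\operatorname{vol}\{\bar q_s>y\}\le1/y$, the set $\{\bar q_s\le e^K,\ |\theta|\le K\}$ has probability at least $1-\eta/2$ for a larger $K$. Conditioning on it gives a law within $\eta$ of $\bar q_s$, which is warm for some $\Lambda\le K$. Evolving both laws with the drift $-\nabla V_{\bar q_{s+t}}$ does not increase their distance.

For the third, the interpolated process has drift $-\nabla V_{q_t}(X_t)+\beta_t$, where during step $j$
$$|\beta_t|\le K\big(|X_t-X_{j\tau}|+\mathbb E|X_t-X_{j\tau}|+\varepsilon\big).$$
The largest increment within a step is sub-Gaussian with scale $K\sqrt\eta$, and there are at most $e^K$ steps. Thus $\sup_{t\le3T_*}|\beta_t|\le K\varepsilon$ with probability at least $1-\eta$.

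Solve the same equation with the same Brownian motion and with $\beta$ clipped at this level. Start from the anchor, maximally coupled to $X_0$. The two processes coincide with probability at least $1-3\eta/2$. ∎

**Proof of Lemma 5.** The first step costs at most $K\beta$ by Pinsker's inequality. After it, the law of the controlled neuron is within $\eta$ of a warm law, as above. Enlarge $\Lambda$ if necessary to cover the horizon.

On each of the $N_0$ intervals, compare the controlled evolution with the evolution under $y$. Start both from the law of the controlled neuron at the beginning of the interval. By the clipping argument, each is within $3\eta$ of a process with drift $-\nabla V_{y_l}+O(K\beta)$ during step $l$.

Freeze at the first $y_l$ of the interval. For small $a_1$, both perturbation fields are bounded by $a_0$, and they differ by at most $K\beta$. So (8) bounds the error on this interval by $K\beta$. The later kernels $G_{y_l}$ contract $L^1$, so the errors add. ∎

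### A.6 From (14) to the Duality Gap

Start from an iterate in the final stretch, with anchor $\mu$. Freeze at $\pi=q_*$, and put $T=T_*$ and $q=q_T$.

By (14), the process of Lemma 4 has a perturbation field with $\|b\|_\infty\le K\varepsilon$. By (17), $\sigma=\mu_T^b-\mu_T$ satisfies $\|\sigma\|_{(T)}\le K\varepsilon$. Moreover $\|q-\mu_T^b\|_1\le3\eta$. The log-Sobolev inequality, (4) and the choice of $T_*$ give $\|\mu_T-\pi\|_1\le3\eta$.

We have $\|u_T-2\|_{L^1(\pi)}\le\|\mu-\pi\|_1\le K\varepsilon$. Hence $E=\{u_T>3\}$ has $\nu_T(E)\le K\varepsilon$. Hölder's inequality and $\Lambda\ge\log(1/\eta)$ give
$$\int_E|\sigma|\le\|\sigma\|_{(T)}\,\nu_T(E)^{1/r}\le K\varepsilon^2,\qquad\int_{E^c}\frac{\sigma^2}\pi\le K\varepsilon^2.$$
Thus $q-\pi=\sigma_1+\sigma_2$ with $\int\sigma_1^2/\pi+\|\sigma_2\|_1\le K\varepsilon^2$. Since $(\sqrt q-\sqrt\pi)^2\le4\sigma_1^2/\pi+2|\sigma_2|$, we obtain $\int(\sqrt q-\sqrt\pi)^2\le K\varepsilon^2$.

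Now use $y\log y-y+1\le(4+\log_+y)(\sqrt y-1)^2$ with $y=q/\pi$. By Lemma 4, $\log_+(q/\pi)\le K$ on a ball of radius $K$, and its integral against $q$ outside the ball is at most $\eta$. Therefore $\mathrm{KL}(q\|q_*)\le K\varepsilon^2$.

Finally, $W=V_q-V_{q_*}$ satisfies $\|W\|_\infty\le K\varepsilon$ by (7). Hoeffding's lemma gives
$$\begin{aligned}\mathrm{KL}(q\|p_q)&=\mathrm{KL}(q\|q_*)+\int W\,dq+\log\int e^{-W}dq_*\\&\le\mathrm{KL}(q\|q_*)+\int W\,d(q-q_*)+\tfrac12\|W\|_\infty^2\le K\varepsilon^2.\end{aligned}$$
Together with (4), this completes the proof of Theorem 2. ∎
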